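# The Value of a Synchronized Clock When Waiting for Replicated Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pull model of Sang, Li, and Ji, a user sends a request to $n$ servers and chooses how long to wait in order to minimize the expected Age-of-Information (AoI). Their scheme uses timestamps to select the freshest response, but not to decide when to stop. We ask how much the timestamps can contribute to that decision. The ages at the servers are independent of one another and of the response times, which may have any joint distribution. For Poisson updates, we show that timestamps contribute nothing if the user, lacking a synchronized clock, can use only their differences. For ages with increasing failure rate, which include Poisson and periodic updates, a synchronized clock improves the optimal expected AoI by a factor of at most
$$\frac{1}{1-e^{1-\sqrt3}}\approx1.9265 .$$
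This constant is best possible, even for identical Poisson servers with i.i.d. response times. We also give two schemes that need the age distributions but not the response time distribution, and compare them with a clairvoyant user. A scheme that ignores timestamps achieves the ratio $2$ for ages with increasing failure rate. A deterministic synchronized scheme achieves a ratio $\rho\approx1.48$ for Poisson updates. Both ratios are optimal in the worst case over joint response time distributions.

## I. Introduction

Services such as stock quotes and weather reports keep copies of the same information on several servers. The copies are refreshed at different moments, so the server that answers first need not hold the newest one. Sang, Li, and Ji [1] captured this in the *Pull* model. Under their $(n,k)$ replication scheme, the user queries $n$ servers and keeps the freshest of the first $k$ responses. They computed the expected Age-of-Information (AoI) and the best $k$ for Poisson updates with exponential or uniform response times.

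The journal version [2] adds utility functions and algorithms for learning $k$, and points out the difficulty of treating heterogeneous servers. Related models of replicated storage appear in [3], [4]. In these works, the number of responses to be read is chosen before their timestamps are seen.

Yet a user who has just received very fresh data has little reason to keep waiting. To know that the data are fresh, the user must compare the timestamp with the current time at the source, which calls for a synchronized clock. *To the best of our knowledge, the worth of this ability in the Pull model has not been determined. We find its exact worst-case value over all response time distributions, for ages with increasing failure rate (IFR).* The question does not arise when tuning the update rate of a Push system, where a constant clock offset only shifts the average age [5].

A comparison with search problems helps to place the question. The user is shopping for a low age and pays for the time spent. With deterministic response times, ignoring the timestamps corresponds to fixed-sample search [6], and using them corresponds to sequential search with recall [7]. The problem is also one of ski rental with a falling purchase price. For that problem, Chawla et al. [8] gave a randomized rule within a factor $e/(e-1)\approx1.582$ of a clairvoyant, and Correa, Gergatsouli, and Ziliotto [9] showed that this factor is tight even for i.i.d. prices. Their rule reads the prices, so it gives no guarantee to a user who cannot. Moreover, with dependent response times, even such a user faces an optimal stopping problem, because early responses carry information about later ones. We therefore have to compare two optimal policies, neither of which has an explicit form.

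Our contributions are as follows. Throughout, the ages are independent of one another and of the response times.

*First*, for Poisson updates, differences of timestamps are useless for stopping. Consequently, with the identical servers and exponential response times of [1], the best $(n,k)$ scheme is optimal among all unsynchronized schemes.

*Second*, and this is our main result, for IFR ages the largest possible gain from synchronization is the factor $1/(1-e^{1-\sqrt3})$. Equivalently, a clock saves at most a fraction $e^{1-\sqrt3}\approx48.1\%$ of the AoI.

*Third*, we find the sharp ratios against a clairvoyant user. They are $2$ without a clock (IFR ages) and $\rho\approx1.48$ with a clock (Poisson updates). Thus, for exponential ages with known rates, a deterministic rule beats the ski rental factor. Neither scheme uses the response time distribution, which addresses one half of the closing question of [1].

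Section II describes the model. Section III treats unsynchronized timestamps, and Section IV proves the main result. Section V presents the two schemes. Section VI discusses extensions and limitations, Section VII gives numerical values, and Section VIII concludes.

## II. System Model

At time $0$, a user sends a request to servers $1,\dots,n$. Server $i$ then holds data of age $A_i$, and these data reach the user at time $R_i\in[0,\infty)$. The ages $A_1,\dots,A_n$ are independent. The vector $R=(R_1,\dots,R_n)$ is independent of the ages and otherwise arbitrary, subject to $\mathbb E[R_{(1)}]<\infty$, where $R_{(k)}$ is its $k$-th smallest entry.

Let $G_i(x)=\mathbb P(A_i>x)$. We say that the ages are *IFR* if each $G_i$ is continuous and log-concave, with $G_i(0)=1$. Under *Poisson updates*, $G_i(x)=e^{-\lambda_ix}$, where the rates $\lambda_i$ may differ. For a stationary renewal updating process, the failure rate of the age is the reciprocal of the mean residual inter-update time. The IFR class therefore also covers periodic updates with a uniform phase, uniform inter-update times, and Erlang inter-update times.

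For a nonempty set $S$ of servers, put
$$G_S(x)=\prod_{i\in S}G_i(x),\qquad m_S=\mathbb E\Big[\min_{i\in S}A_i\Big].$$
Let $S(t)=\{i:R_i\le t\}$ and $X(t)=\min_{i\in S(t)}A_i$. A *scheme* stops at an almost surely finite time $\tau\ge R_{(1)}$ and keeps the freshest response received. The AoI at the user's side is
$$\Delta(\tau)=\tau+X(\tau).\tag{1}$$

The decision to stop may depend on a private random seed, the elapsed time, and which servers have responded and when. We distinguish three classes of schemes by what else it may use.

- An *oblivious* scheme uses nothing else. The $(n,k)$ schemes and timeouts are examples.
- An *unsynchronized* scheme also uses the differences $A_i-A_j$ for $i,j\in S(t)$. These are the part of the timestamps that is unaffected by an unknown offset between the clocks of the user and the source.
- A *synchronized* scheme uses the ages $A_i$ for $i\in S(t)$. This class also describes servers that report their own ages.

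Let $V_{\rm obl}$, $V_{\rm uns}$, and $V_{\rm syn}$ be the infima of $\mathbb E[\Delta(\tau)]$ over these classes, with all distributions known. A *clairvoyant* user knows all ages and response times in advance and obtains $V_{\rm clv}=\mathbb E[\min_i(R_i+A_i)]$. Clearly,
$$V_{\rm clv}\le V_{\rm syn}\le V_{\rm uns}\le V_{\rm obl}.$$
By independence, every oblivious scheme satisfies
$$\mathbb E[\Delta(\tau)]=\mathbb E[\tau+m_{S(\tau)}].\tag{2}$$

We will use two standard properties of IFR ages [10]:
$$G_S(x)\ge e^{-x/m_S}\quad(0\le x\le m_S),\tag{3}$$
$$G_i(x+y)\le G_i(x)G_i(y)\quad(x,y\ge0).\tag{4}$$
To see (3), note that $-\ln G_S$ is convex and vanishes at $0$. Evaluated at $\min_{i\in S}A_i$, it is exponential with mean $1$. Jensen's inequality gives $-\ln G_S(m_S)\le1$, and convexity then gives (3). Inequality (4) is the superadditivity of a convex function vanishing at $0$.

Three questions arise. *Do timestamps help without synchronization? How much can synchronization gain? How close can a user come to the clairvoyant without knowing the distribution of $R$?* The next three sections answer them in turn.

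## III. Timestamps without Synchronization

In this section, we answer the first question for Poisson updates.

**Theorem 1.** *Under Poisson updates, $V_{\rm uns}=V_{\rm obl}$ for every distribution of $R$.*

*Proof.* Fix an unsynchronized scheme $\tau$ and a nonempty set $S$. Let $X_S=\min_{i\in S}A_i$. By memorylessness, $X_S$ is independent of the vector $D_S=(A_i-X_S)_{i\in S}$.

The event $\{S(\tau)=S\}$ is decided before any server outside $S$ responds. It is therefore determined by the seed, $R$, and $D_S$, and so it is independent of $X_S$. Summing over $S$ shows that (2) holds for $\tau$.

An oblivious user can draw a private independent copy of the ages and run the same rule on the differences of the copy. The resulting time has the same joint distribution with $R$ as $\tau$. By (2), it has the same expected AoI. ∎

**Corollary 1.** *Suppose that all servers have Poisson updates of rate $\lambda$ and that the response times are i.i.d. exponential with rate $\mu$. Then the best $(n,k)$ scheme is optimal among all unsynchronized schemes.*

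*Proof.* Let $w(k)=\sum_{j=1}^k1/((n+1-j)\mu)$. The $(n,k)$ scheme has expected AoI $w(k)+1/(k\lambda)$ [1, Theorem 1].

The process $w(|S(t)|)-\min\{t,R_{(n)}\}$ is a martingale, dominated by the integrable variable $w(n)+R_{(n)}$. For an oblivious scheme, put $K=|S(\tau)|$. Optional stopping gives $\mathbb E[\tau]\ge\mathbb E[w(K)]$. By (2),
$$\mathbb E[\Delta(\tau)]\ge\mathbb E\Big[w(K)+\frac1{K\lambda}\Big]\ge\min_k\Big\{w(k)+\frac1{k\lambda}\Big\}.$$
Theorem 1 extends this to unsynchronized schemes. ∎

## IV. Gain from Synchronization

We now turn to the second question. Put
$$b=\sqrt3-1,\qquad\kappa=1-e^{-b},$$
and note that
$$b+\frac{b^2}{2}=1.\tag{5}$$
Theorem 2 is the main result of the paper.

**Theorem 2.** *For IFR ages and every distribution of $R$,*
$$V_{\rm syn}-\mathbb E[R_{(1)}]\ \ge\ \kappa\,\big(V_{\rm obl}-\mathbb E[R_{(1)}]\big).\tag{6}$$
*In particular, $V_{\rm uns}\le V_{\rm obl}\le V_{\rm syn}/\kappa$. Conversely, the supremum of $V_{\rm uns}/V_{\rm syn}$ over systems with any number of identical Poisson servers and i.i.d. response times equals $1/\kappa$.*

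*Proof.* We first reduce to a finite problem in which the optimal synchronized scheme uses thresholds. We then bound its cost by a potential built from the optimal oblivious cost. Finally, we construct the extremal systems.

**Step 1: Reduction to a grid.** Fix $\varepsilon>0$ and an integer $J\ge1$. For $0\le j\le J$, put
$$t_j=R_{(1)}+j\varepsilon,\qquad S_j=S(t_j),\qquad X_j=X(t_j),\qquad m_j=m_{S_j}.$$
Let $\mathcal F_j$ be generated by the seed and the history of responses up to $t_j$, without the ages. Define
$$v_J=m_J,\qquad v_j=\min\{m_j,\ \varepsilon+\mathbb E[v_{j+1}\mid\mathcal F_j]\}.\tag{7}$$
Then $0<v_j\le m_j$ and $m_{j+1}\le m_j$. Stopping at the first $t_j$ with $v_j=m_j$ is an oblivious scheme, and backward induction gives
$$V_{\rm obl}\le\mathbb E[R_{(1)}]+\mathbb E[v_0].\tag{8}$$

Let $W$ be the minimum of $\mathbb E[\varepsilon\sigma+X_\sigma]$ over synchronized schemes that stop at a grid point $t_\sigma$. Any synchronized scheme $\tau$ can be rounded up to the grid and capped at $t_J$. Since $X(t)$ is nonincreasing, this gives
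$$\mathbb E[R_{(1)}]+W\le\mathbb E[\Delta(\tau)]+\varepsilon+\mathbb E[X_0\mathbf 1\{\tau>t_J\}].\tag{9}$$
The last term vanishes as $J\to\infty$. By (8) and (9), inequality (6) follows once we show, for all $\varepsilon$ and $J$, that
$$W\ge\kappa\,\mathbb E[v_0].\tag{10}$$

**Step 2: Threshold structure.** Let $Y_{j+1}$ be the smallest age in $S_{j+1}\setminus S_j$, or $\infty$ if this set is empty. Define $U_J(x)=x$ and
$$C_j(x)=\varepsilon+\mathbb E\big[U_{j+1}(\min\{x,Y_{j+1}\})\mid\mathcal F_j\big],\qquad U_j(x)=\min\{x,C_j(x)\}.$$
Given $\mathcal F_j$, the ages in $S_j$ are independent of $R$ and of the remaining ages. Hence $U_j(X_j)$ is the optimal remaining cost at step $j$, and it is optimal to stop as soon as $X_j\le C_j(X_j)$.

By induction, $U_j$ and $C_j$ are nondecreasing and $1$-Lipschitz. Thus $x-C_j(x)$ is continuous and nondecreasing, and it is negative at $0$. It follows that $W$ is attained by
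$$\sigma=\min\{j:X_j\le\theta_j\},$$
where $\theta_j\in[0,\infty]$ is $\mathcal F_j$-measurable and $\theta_J=\infty$.

For $i\in S_j$, let $c_{ij}=\max\{\theta_l:l\le j,\ i\in S_l\}$. Then $\sigma>j$ exactly when $A_i>c_{ij}$ for all $i\in S_j$. For $0\le x\le m_j$, define
$$q_j(x)=\prod_{i\in S_j}\min\Big\{1,\frac{G_i(c_{ij})}{G_i(x)}\Big\}.$$
The denominators are positive by (3). Each $q_j$ is $\mathcal F_j$-measurable, continuous, and nondecreasing in $x$. We have $q_J\equiv0$, and we set $q_{-1}\equiv1$. Independence of the ages gives, for $0\le x\le m_j$,
$$\begin{aligned}
\mathbb P(\sigma>j,\ X_j>x\mid\mathcal F_j)&=q_j(x)\,G_{S_j}(x),\\
\mathbb P(\sigma\ge j,\ X_j>x\mid\mathcal F_j)&=q_{j-1}(x)\,G_{S_j}(x).
\end{aligned}\tag{11}$$
In particular, $q_{j-1}\ge q_j$ on this interval. Let $p_j=\mathbb P(\sigma>j\mid\mathcal F_j)$. The first line of (11) is at most $p_j$, so (3) yields
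$$q_j(x)\le p_j\,e^{x/m_j}\qquad(0\le x\le m_j).\tag{12}$$

**Step 3: The potential.** For $0<v\le m_j$ (and for all $v>0$ when $j=-1$), define
$$\Phi_j(v)=\int_0^{bv}q_j(x)\,e^{-x/v}\,dx .$$
Then $\Phi_{-1}(v)=\kappa v$ and $\Phi_J\equiv0$. For $j\ge0$, differentiating and substituting $x=vz$ gives
$$\Phi_j'(v)=b\,e^{-b}q_j(bv)+\int_0^b z\,e^{-z}q_j(vz)\,dz .$$
Since $q_j$ is nondecreasing, $\Phi_j$ is convex. Since $v\le m_j$, inequality (12) gives $q_j(vz)\le p_je^z$ for $0\le z\le b$. Therefore, by (5),
$$0\le\Phi_j'(v)\le p_j\Big(b+\frac{b^2}2\Big)=p_j.\tag{13}$$

We first bound the cost of waiting. Let $j<J$. Both $v_j$ and $v_{j+1}$ lie in $(0,m_j]$, and (7) gives $\mathbb E[v_{j+1}\mid\mathcal F_j]-v_j\ge-\varepsilon$. By convexity and (13),
$$\begin{aligned}
\mathbb E[\Phi_j(v_{j+1})\mid\mathcal F_j]&\ge\Phi_j(v_j)+\Phi_j'(v_j)\big(\mathbb E[v_{j+1}\mid\mathcal F_j]-v_j\big)\\
&\ge\Phi_j(v_j)-\varepsilon p_j .
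\end{aligned}\tag{14}$$

Next, we bound the cost of stopping. For $x\le bv_j$, inequality (3) gives $G_{S_j}(x)\ge e^{-x/m_j}\ge e^{-x/v_j}$. Hence, by (11),
$$\begin{aligned}
\mathbb E[X_j\mathbf 1\{\sigma=j\}\mid\mathcal F_j]&\ge\int_0^{bv_j}\big(q_{j-1}(x)-q_j(x)\big)G_{S_j}(x)\,dx\\
&\ge\Phi_{j-1}(v_j)-\Phi_j(v_j).
\end{aligned}\tag{15}$$

Combining (14) and (15), we obtain a telescoping sum:
$$\begin{aligned}
W&=\sum_{j=0}^{J}\mathbb E[X_j\mathbf 1\{\sigma=j\}]+\varepsilon\sum_{j=0}^{J-1}\mathbb E[p_j]\\
&\ge\sum_{j=0}^{J}\mathbb E[\Phi_{j-1}(v_j)-\Phi_j(v_j)]+\sum_{j=0}^{J-1}\mathbb E[\Phi_j(v_j)-\Phi_j(v_{j+1})]\\
&=\mathbb E[\Phi_{-1}(v_0)]=\kappa\,\mathbb E[v_0].
\end{aligned}$$
This proves (10), and hence (6).

**Step 4: Sharpness.** Fix $M>1$ and put $T=1-1/M$. Take $n$ Poisson servers of rate $\lambda=M/n$, with i.i.d. response times distributed as
$$\mathbb P(R_i\le t)=\frac1{M(1-t)},\qquad0\le t\le T.\tag{16}$$
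This distribution has an atom of mass $1/M$ at $0$. We let $n\to\infty$ with $M$ fixed.

By the Glivenko–Cantelli theorem, almost surely $\lambda|S(t)|\to1/(1-t)$ uniformly on $[0,T]$. For $t\ge T$, we have $\lambda|S(t)|=M$. Thus $\inf_{t\ge0}\{t+1/(\lambda|S(t)|)\}\to1$ almost surely. Equation (2) and Fatou's lemma give
$$\liminf_{n\to\infty}V_{\rm obl}\ge1.\tag{17}$$

Call server $i$ *acceptable* if $A_i\le b(1-R_i)$. Let $\tau$ be the time of the first acceptable response, or $T$ if there is none. For $0\le t<T$,
$$n\,\mathbb P\big(R_i\le t,\ A_i\le b(1-R_i)\big)\to Mb\,\mathbb E[(1-R_i)\mathbf 1\{R_i\le t\}]=b-b\ln(1-t).$$
Hence $\mathbb P(\tau>t)\to e^{-b}(1-t)^b$, and $\limsup_n\mathbb E[\tau]\le e^{-b}/(1+b)$.

Set $X(0)=\infty$ if $S(0)$ is empty. Then $\tau=0$ exactly when $X(0)\le b$, and
$$\mathbb P(X(0)>x)=\Big(1-\frac{1-e^{-\lambda x}}M\Big)^n\to e^{-x}.$$
So the contribution of $\{\tau=0\}$ to $\mathbb E[\Delta(\tau)]$ tends to $1-(1+b)e^{-b}$.

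For the remaining contribution, condition on $R$ and on the set of acceptable servers. If this set is nonempty, the age of its first responder has a decreasing density on $[0,b(1-\tau)]$, so its mean is at most $b(1-\tau)/2$. If the set is empty, the user obtains $\min_iA_i$, whose unconditional mean is $1/M$. Therefore,
$$\mathbb E[\Delta(\tau)\mathbf 1\{\tau>0\}]\le\frac b2\,\mathbb P(\tau>0)+\Big(1-\frac b2\Big)\mathbb E[\tau]+\frac1M .$$
By (5), $(1-b/2)/(1+b)=b/2$. The upper limit of the right-hand side is thus at most $be^{-b}+1/M$. Adding the two contributions gives
$$\limsup_{n\to\infty}V_{\rm syn}\le\kappa+\frac1M.\tag{18}$$
Since $V_{\rm uns}=V_{\rm obl}$ by Theorem 1, letting $M\to\infty$ in (17) and (18) completes the proof. ∎

*Remark.* In the system (16), responses accelerate just enough to keep an oblivious user indifferent, in the limit, among all stopping times in $[0,T]$. A synchronized user exploits this whole interval to wait for an unusually fresh response.

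## V. Schemes for Unknown Response Times

In this section, we answer the third question. Both guarantees hold for each fixed vector $r$ of response times. Write
$$r_{(1)}=\min_ir_i,\qquad P(r)=\mathbb E\big[\min_i(r_i+A_i)\big],$$
so that $V_{\rm clv}=\mathbb E[P(R)]$.

### A. Without a clock

The *timer scheme* works as follows. When server $i$ responds, the user starts a timer whose length $A_i'$ is an independent sample from the distribution of $A_i$. The user stops when the first timer expires.

This is the Delayed Activation rule of Bansal, Huang, and Zhu [11], with simulated values in place of the observed ones. The use of samples as stand-ins is familiar from single-sample prophet inequalities [12].

**Theorem 3.** *For IFR ages and every $r$, the timer scheme satisfies*
$$\mathbb E[\Delta(\tau)\mid R=r]\le2P(r)-r_{(1)}.$$
*Hence $V_{\rm obl}\le2V_{\rm clv}$. The supremum of $V_{\rm uns}/V_{\rm clv}$ over systems with identical Poisson servers and i.i.d. response times equals $2$.*

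*Proof.* Condition on $R=r$ and label the servers so that $r_1\le\dots\le r_n$. Let $[k]=\{1,\dots,k\}$ and $\tau_k=\min_{i\le k}(r_i+A_i')$, so that $\tau=\tau_n$. Put
$$d_k=m_{[k]}-m_{[k+1]}=\int_0^\infty G_{[k]}(x)\big(1-G_{k+1}(x)\big)\,dx .$$
Response $k+1$ is received exactly when $\tau_k\ge r_{k+1}$. The timers are independent of the ages, so
$$\mathbb E[X(\tau)]=m_{[1]}-\sum_{k<n}d_k\,\mathbb P(\tau_k\ge r_{k+1}).\tag{19}$$

By (4), $\mathbb P(\tau_k>r_{k+1}+x)\le\mathbb P(\tau_k\ge r_{k+1})\,G_{[k]}(x)$ for $x\ge0$. Consequently,
$$\mathbb E[\tau_k-\tau_{k+1}]=\int_0^\infty\mathbb P(\tau_k>r_{k+1}+x)\big(1-G_{k+1}(x)\big)\,dx\le d_k\,\mathbb P(\tau_k\ge r_{k+1}).$$
Sum over $k$ and use $\mathbb E[\tau_1]=r_1+m_{[1]}$. Comparing with (19) gives $\mathbb E[X(\tau)]\le\mathbb E[\tau]-r_1$. Since $\mathbb E[\tau]=P(r)$, the upper bound follows.

For sharpness, consider again the system (16). For $t\le T$,
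$$\mathbb P\big(\min_i(R_i+A_i)>t\big)\to\exp\big(-M\,\mathbb E[(t-R_1)^+]\big)=1-t .$$
Also, $\min_i(R_i+A_i)\le T+\min_iA_i$. Hence $\limsup_nV_{\rm clv}\le1/2+1/M$. Now apply (17) and Theorem 1, and let $M\to\infty$. ∎

### B. With a clock

The optimal ratio for a synchronized user is defined by a differential equation.

**Lemma 1.** *The equation*
$$u'(z)=u(z)-\frac{z}{z+u(z)}\tag{20}$$
*has exactly one bounded positive solution on $[0,\infty)$. The number $\rho=1+u(0)$ satisfies $\rho\le17/11<e/(e-1)$. Moreover, the inverse $\varphi$ of*
$$y(z)=\int_0^z\frac{s}{s+u(s)}\,ds$$
*is an increasing bijection of $[0,\infty)$, and*
$$e^{-\varphi(t)}\big(1+\varphi(t)\varphi'(t)\big)=\rho\,e^{-t}\qquad(t>0).\tag{21}$$

*Proof.* Let $f(z,u)$ be the right-hand side of (20). For an integer $N\ge1$, solve (20) backward from $u(N)=1$. Since $f(z,1)>0$, the solution stays at most $1$. Since $f(z,1/2)<0$ for $z\ge1$, it stays at least $1/2$ on $[1,N]$. Since $u'\le u$, it stays at least $1/(2e)$ on $[0,1]$. These solutions have derivatives bounded by $1$ in absolute value. By the Arzelà–Ascoli theorem, a subsequence converges to a solution on $[0,\infty)$ with values in $[1/(2e),1]$.

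We have $\partial f/\partial u\ge1$. A positive gap between two positive solutions therefore grows at least like $e^z$, which proves uniqueness.

For $\bar u(z)=(10z+6)/(10z+11)$, direct calculation gives
$$f(z,\bar u)-\bar u'=\frac{500z^3+700z^2+25z+96}{(10z^2+21z+6)(10z+11)^2}>0 .$$
If $u(0)>\bar u(0)$, then $u-\bar u$ would likewise grow exponentially. Thus $u(0)\le6/11$.

The function $y$ is strictly increasing and unbounded, so $\varphi$ is well defined. By (20), the derivative of $\ln(1+z+u)$ is $u/(z+u)=1-y'(z)$. Hence $e^{-z}(1+z+u(z))=\rho e^{-y(z)}$. Since $\varphi\varphi'=\varphi+u(\varphi)$, this is (21). ∎

Assume Poisson updates, and define the observable quantities
$$L(t)=\sum_{i\in S(t)}\lambda_i,\qquad\Lambda(t)=\int_0^tL(s)\,ds,\qquad\alpha(t)=\varphi(\Lambda(t)).$$
The *water-filling scheme* keeps a threshold $h_i(t)$ for each server, equal to $0$ until that server responds. It continuously raises the lowest thresholds among the responders so as to maintain
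$$\sum_i\lambda_ih_i(t)=\alpha(t).\tag{22}$$
Precisely, if $s$ is the last response instant before $t$, then
$$h_i(t)=\max\{h_i(s),h(t)\}\quad\text{for }i\in S(s),$$
where the level $h(t)\ge0$ is determined by (22). This level is unique, because a server that responded at $s$ has $h_i(s)=0$. The scheme stops as soon as $A_i\le h_i(t)$ for some responder $i$.

**Theorem 4.** *Under Poisson updates, for every $r$, the water-filling scheme satisfies*
$$\mathbb E[\Delta(\tau)\mid R=r]\le r_{(1)}+\rho\,\big(P(r)-r_{(1)}\big).$$
*Hence $V_{\rm syn}\le\rho V_{\rm clv}$. The supremum of $V_{\rm syn}/V_{\rm clv}$ over systems with identical Poisson servers and arbitrarily dependent response times equals $\rho$.*

*Proof.* Condition on $R=r$. We have $\mathbb P(\min_i(r_i+A_i)>t)=e^{-\Lambda(t)}$, so
$$P(r)=r_{(1)}+\int_{r_{(1)}}^\infty e^{-\Lambda(t)}\,dt .$$
The thresholds are continuous and nondecreasing, and they do not depend on the ages. Thus (22) gives $\mathbb P(\tau>t)=e^{-\alpha(t)}$, and $\tau$ has density $L(t)\varphi'(\Lambda(t))e^{-\alpha(t)}$ on $(r_{(1)},\infty)$.

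Almost surely, $\tau$ is not a response instant. Let $s$ be the last response instant before it. The server that triggers the stop has $h_i(s)<A_i\le h_i(\tau)$, so $A_i\le h(\tau)$. All responders have thresholds of at least $h(\tau)$, and (22) therefore gives
$$X(\tau)\le h(\tau)\le\frac{\alpha(\tau)}{L(\tau)}.$$
Using (21), we conclude that
$$\begin{aligned}
\mathbb E[\Delta(\tau)]&\le r_{(1)}+\int_{r_{(1)}}^\infty e^{-\varphi(\Lambda(t))}\big(1+\varphi(\Lambda(t))\varphi'(\Lambda(t))\big)\,dt\\
&=r_{(1)}+\rho\int_{r_{(1)}}^\infty e^{-\Lambda(t)}\,dt .
\end{aligned}$$

For the lower bound, take all rates equal to $1$. Let $R_1=0$ and $R_2=\dots=R_n=Z$, where
$$\mathbb P(Z>t)=H(t)=\exp\Big(-\int_0^t\frac{ds}{\varphi(s)}\Big).$$
The integral equals $\int_0^{\varphi(t)}dz/(z+u(z))$. It is finite for each $t$ and diverges as $t\to\infty$, so $0<Z<\infty$ almost surely.

Fix a synchronized scheme, its seed, and $A_1=x$. Nothing new is observed before time $Z$. Hence there is a time $g\in[0,\infty]$ at which the scheme stops if no further response has arrived. Its conditional expected AoI is at least
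$$c_x(g)=\int_0^gH(t)\,dt+xH(g).$$
Since $c_x'(g)=H(g)(1-x/\varphi(g))$, the minimum is at $g=y(x)$. Also, $\mathbb P(y(A_1)>t)=e^{-\varphi(t)}$. Averaging over $A_1$ and applying (21), we get
$$V_{\rm syn}\ge\int_0^\infty H(t)\,e^{-\varphi(t)}\big(1+\varphi(t)\varphi'(t)\big)\,dt=\rho\,\mathbb E[\min\{A_1,Z\}].$$
On the other hand, $V_{\rm clv}\le\mathbb E[\min\{A_1,Z\}]+1/(n-1)$. Letting $n\to\infty$ completes the proof. ∎

## VI. Extensions and Limitations

**Search with inspection costs.** Take deterministic response times $r_1<\dots<r_n$, put $r_0=0$, and interpret $r_k-r_{k-1}$ as the cost of obtaining the $k$-th price quote $A_k$. Then $V_{\rm obl}=\min_k\{r_k+m_{[k]}\}$. Theorem 2 shows that, for independent IFR prices inspected in a given order, the best fixed sample size costs at most $1/\kappa$ times as much as optimal sequential search with recall.

**A fixed number of responses.** With random response times, the oblivious class in Theorem 2 cannot be replaced by the $(n,k)$ schemes. Take $n\ge2$ Poisson servers of rate $1$. Independently, let each $R_i$ be uniform on $[0,\delta]$ with probability $1-\delta$, and equal to $\delta^{1/2-n}$ otherwise.

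The $(n,1)$ scheme has expected AoI at least $1$. So does every other $(n,k)$ scheme, because $\mathbb E[R_{(2)}]\ge\delta^{-1/2}$. The oblivious timeout $\tau=\max\{\delta,R_{(1)}\}$ has expected AoI at most $\delta+\delta^{1/2}+1/n+n\delta$. As $\delta\to0$, fixing $k$ thus loses a factor of at least $n$.

**Bursty updates.** Theorems 2 and 3 fail for general stationary updating processes. Let $R_1=0$ and $R_2=1$, and let $A_2$ be exponential with mean $\delta$. Let $A_1$ be exponential with mean $\delta$ with probability $1-\delta$, and exponential with mean $1/\delta$ otherwise. This is the age of a stationary renewal process with hyperexponential inter-update times.

Since $\mathbb E[A_1]\ge1$, we have $V_{\rm obl}\ge1$. A synchronized user who stops at $0$ if $A_1\le1$, and at $1$ otherwise, obtains at most $\mathbb E[\min\{A_1,1\}]+\delta\le3\delta$. Hence $V_{\rm obl}/V_{\rm syn}$ is unbounded.

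## VII. Numerical Results

The constants of Theorem 2 are $\kappa\approx0.51908$ and $1/\kappa\approx1.9265$. By (17) and (18), the system (16) with $M=100$ already has $V_{\rm uns}/V_{\rm syn}>1.88$ for all large $n$.

Equation (20) is stable when integrated backward. A Runge–Kutta integration gives the following values.

| $z$ | 4 | 2 | 1 | 0.5 | 0 |
|---|---|---|---|---|---|
| $u(z)$ | 0.85 | 0.78 | 0.70 | 0.63 | 0.48 |

Thus $\rho\approx1.48$. This decimal is a numerical estimate and is not used in any proof. The characterization of $\rho$ and the bound $\rho\le17/11$ are proved in Lemma 1 and Theorem 4.

## VIII. Conclusion

We determined how much timestamps can improve the stopping decision in the Pull model with independent ages and arbitrary response times. For Poisson updates, their differences are worth nothing. For IFR ages, a synchronized clock is worth at most the sharp factor $1/(1-e^{1-\sqrt3})$. Against a clairvoyant, the sharp factors are $2$ without a clock (IFR ages) and $\rho$ with one (Poisson updates), and neither requires the response time distribution.

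Two questions remain open. Our lower bound for $\rho$ uses dependent response times, and the constant may be smaller when they are independent with known distributions. Also, both schemes use the age distributions, and it would be interesting to find the optimal ratios when the update rates are unknown.
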